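\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Majority Power, Participation, and Summability]{Majority Power, Participation, and Summability of Voting Rules with Weak-Order Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The majority power of a voting rule is measured by its quota: the share of voters that can secure the victory of one of their jointly most preferred candidates. We determine how much majority power is possible when no voter gains by abstaining and precincts report only short summaries. We consider anonymous and neutral rules with $m$ candidates and ballots that may contain ties. We require \emph{non-bossy participation}: a ballot can replace the winner only by a candidate that it ranks strictly higher. Suppose that such a rule has a quota below one and that, for some $n$, the ballots of $n$ voters can be summarized in fewer than $n$ bits. Our main theorem shows that it is then a generalized scoring rule on all profiles in which voters rank parties of $\lceil\log_2 n\rceil+2$ tied candidates. It follows that the best quota of a summable rule in this class is $1-(1+o(1))/\ln m$, and a scoring rule attains this asymptotic value. Within the class, every fixed quota below one requires reports of length exponential in $m$, and so does proportional veto power. If the length of reports is unrestricted, every feasible system of quotas is attained.
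\end{abstract}

\maketitle

\section{Introduction}

\onehalfspacing

The right to vote and the rule of the majority have long been listed side by side. Among the essential principles of government, Thomas Jefferson named
\begin{quote}
a jealous care of the right of election by the people [\ldots]; absolute acquiescence in the decisions of the majority. (First Inaugural Address.)
\end{quote}
In this paper we show that the two principles can conflict because of a third, administrative one: ballots are counted where they are cast, and only a summary is sent on.

Consider the election in Table~\ref{tab-example}. The 57 voters in the last two columns form a \textbf{mutual majority}, since they all prefer Bob and Carl to Ann. The plurality rule disregards them and elects Ann. Instant-runoff voting respects them: it eliminates Bob and elects Carl. But if 16 of Ann's supporters stay at home, then Ann is eliminated first and Bob wins, an outcome that they prefer. This is the no-show paradox of \citet{FB83}.

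\begin{table}[ht!]
\caption{Preference profile}\label{tab-example}
\begin{tabular}{|c|c|c|c|}
\hline
number of voters & 43 & 28 & 29\\
\hline
1st candidate & Ann & Bob & Carl\\
2nd candidate & Bob & Carl & Bob\\
3rd candidate & Carl & Ann & Ann\\
\hline
\end{tabular}
\end{table}

\citet{KN20} measure \textbf{majority power} by a quota $q$: if a share of voters above $q$ ranks a set of candidates above all the others, the winner must come from this set. Applied to the complement of the set, the same quota measures \textbf{veto power}. They compute the quotas of many rules, relate them informally to the incentive to vote, and ask for a practical rule that gives minorities the highest veto power. We ask which quotas are possible at all for a rule that never punishes a voter for turning out.

Scoring rules never do, but their quotas approach one as the number $m$ of candidates grows. The familiar rules with quota $1/2$, such as instant-runoff voting and Schulze's rule, all admit the no-show paradox. Yet the two properties are compatible, as the descending coalitions rule of \citet{Woodall97} shows. In Table~\ref{tab-example} this rule keeps the set \{Bob, Carl\}, backed by 57 voters, intersects it with \{Ann, Bob\}, backed by 43, and elects Bob. Its drawback is that it uses a separate count for every \emph{set} of candidates. Plurality needs only $m$ counts from each precinct, and Schulze's rule needs fewer than $m^2$. Rules with such short reports are called \textbf{summable}.

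We prove that this drawback cannot be removed in the following setting. Ballots may contain ties, and the rule is anonymous and neutral. It also satisfies \textbf{non-bossy participation}: a new ballot either leaves the winner in place or replaces the winner by a candidate that the ballot ranks strictly higher. For strict ballots this is the participation axiom of \citet{Moulin88}. For ballots with ties it adds that a voter who is indifferent between two candidates cannot swing the election from one to the other. Our lower bounds use this addition.

The main result is Theorem~\ref{thm-main}. Take any rule of this kind that has a quota below one. Suppose that, for a single value of $n$, a precinct of $n$ voters can be reported in fewer than $n$ bits, by any encoding whatever. Then the rule is a generalized scoring rule whenever the candidates are grouped into parties of $\lceil\log_2 n\rceil+2$ members and the voters rank the parties.

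Thus the quotas that Kondratev and Nesterov compute for scoring rules become lower bounds for all such rules (Theorem~\ref{thm-quota}). The best quota of a summable rule in our setting is $1-(1+o(1))/\ln m$ (Theorem~\ref{thm-optimal}). Any fixed quota below one requires exponentially long reports, and so does proportional veto power (Theorem~\ref{thm-exp}). The length of reports is the only obstacle: without a limit on it, participation costs no majority power and no veto power (Theorem~\ref{thm-free}). Table~\ref{tab-summary} summarizes the tradeoff.

\begin{table}[ht!]
\caption{Best quota of an anonymous and neutral rule on ballots with ties}\label{tab-summary}
\begin{tabular}{|c|c|c|}
\hline
Requirement & Quota & Rule\\
\hline
Summability & $1/2$ & Top cycle\\
Non-bossy participation & $1/2$ & Descending coalitions\\
Both & $1-(1+o(1))/\ln m$ & Logarithmic scores\\
\hline
\end{tabular}
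\end{table}

Three lines of earlier work are closest. First, \citet{Moulin88} proves that participation is incompatible with Condorcet consistency for four or more candidates; see \citet{Holzman88}, \citet{BGP17} and \citet{Holliday26} for variants. These results rest on pairwise majorities. They have no unconditional analogue for mutual majorities, because of Woodall's rule. Second, \citet{Smith73} and \citet{Young75} derive scoring rules from reinforcement, an axiom on merging arbitrary electorates, and \citet{Myerson95} extends this approach to general ballots. We use Young's theorem, but we \emph{derive} reinforcement from participation and short reports. Third, \citet{CLMR09} and \citet{XC10} measure the length of reports for particular rules. We use their measure and bound it for all rules that satisfy the axioms.

The paper is organized as follows. Section~\ref{sec-model} defines the criteria and the rules. Section~\ref{sec-results} states the results, and Section~\ref{sec-conclusion} discusses their limits. All proofs are in the Appendix.

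\section{Model}\label{sec-model}

\subsection{Voting Problem}

There is a set $A$ of $m\ge2$ candidates. A \textbf{ballot} $\beta$ is a weak order on $A$, that is, a ranking in which ties are allowed.\footnote{See \citet{DP24} for the case for such ballots in political elections.} We write $a\succsim_\beta b$ if it ranks $a$ at least as high as $b$. The \textbf{blank ballot} ties all candidates. A \textbf{profile} is a finite, possibly empty, multiset of ballots, so anonymity is built in. We write $P+Q$ for the union of two profiles and $tP$ for $t$ copies of $P$.

A \textbf{voting rule} $F$ assigns to each profile a nonempty set of winners. For a permutation $\sigma$ of $A$, the ballot $\sigma\beta$ puts $\sigma(a)$ wherever $\beta$ puts $a$. The rule is \textbf{neutral} if $F(\sigma P)=\sigma(F(P))$ for all $\sigma$ and $P$.

A ballot \textbf{supports} a nonempty set $B\subsetneq A$ if it ranks every member of $B$ strictly above every non-member. Let $n_B$ be the number of ballots in the profile that support~$B$. The next criterion is that of \citet{KN20}.

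\textbf{$(q,k,m)$-majority criterion.} If $|B|=k$ and $n_B>qn$, where $n$ is the number of voters, then $F(P)\subseteq B$.

A rule \textbf{meets the quotas} $(q_1,\dots,q_{m-1})\in(0,1)^{m-1}$ if it satisfies the $(q_k,k,m)$-majority criterion for each $k$. The quotas are \textbf{feasible} if some rule meets them. A rule \textbf{has quota} $q$ if it meets $(q,\dots,q)$. Quota $1/2$ is the \textbf{mutual majority criterion}. The quotas $q_k=(m-k)/m$ give \textbf{proportional veto power}: a share of voters above $l/m$ can exclude $l$ candidates whom they all rank at the bottom. These are the quotas of the proportional veto core of \citet{Moulin81}.

\textbf{Non-bossy participation.} If $a\in F(P)$, $b\in F(P+\beta)$ and $a\succsim_\beta b$, then $b\in F(P)$ and $a\in F(P+\beta)$.

Equivalently, if ties among winners are broken by any fixed order of the candidates, then adding a ballot either keeps the winner or produces one that the ballot ranks strictly higher.\footnote{To pass from this form to the first, use the two orders that begin with $a,b$ and with $b,a$. The converse is immediate. The term ``non-bossy'' is borrowed from \citet{SS81}.}

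Following \citet{CLMR09}, call two profiles \textbf{equivalent}, written $P\equiv Q$, if $F(X+P)=F(X+Q)$ for every profile $X$. A precinct that does not know the other ballots must report the equivalence class of its profile, and need not report anything else. The \textbf{report length}, or compilation complexity, is therefore
\[
c_F(n)=\log_2\bigl(\text{the number of equivalence classes among profiles with $n$ voters}\bigr).
\]
A family of rules, one for each set of candidates, is \textbf{summable} if $c_F(n)$ is bounded by a polynomial in $m$ and $\log n$. This includes every rule that depends only on polynomially many totals, such as the counts of positions or of pairwise comparisons.

\subsection{Voting Rules}

A \textbf{scoring rule} gives $s_j$ points for position $j$ and selects the candidates with the highest total. Candidates who are tied on a ballot share the points of their positions equally. The scores are \textbf{monotonic} if $s_1\ge\dots\ge s_m$ and $s_1>s_m$. A \textbf{generalized scoring rule} applies a finite sequence of score vectors, each of which breaks the ties left by the previous ones.

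The \textbf{logarithmic rule} has the scores $s_j=\sum_{i=j}^{m-1}1/i$, with $s_m=0$.\footnote{Up to an affine transformation, these are the rank-order centroid weights of decision analysis \citep{BB96}.} We write $H_k=1+1/2+\dots+1/k$, so that $s_1=H_{m-1}$.

The \textbf{top cycle}, in the version used here, is the smallest nonempty set each of whose members is strictly preferred to each non-member by more than half of the voters. It is neutral and summable, and it has quota $1/2$.

The \textbf{descending coalitions rule} for quotas $(q_1,\dots,q_{m-1})$ gives each nonempty set $B\subsetneq A$ the strength $n_B/q_{|B|}$. For each candidate, it lists in nonincreasing order the strengths of the sets that omit this candidate. The winners are the candidates with the lexicographically smallest list. This is a weighted and neutral version of the rule of \citet{Woodall97}.

Finally, fix $r\ge2$ disjoint sets of $h$ candidates each, called \textbf{parties}, where $rh\le m$. A \textbf{party ballot} ranks the parties strictly, ties the members of each party, and places the other $m-rh$ candidates together at the bottom. A \textbf{party profile} consists of party ballots. We identify it with a profile of strict rankings of the $r$ parties.

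\section{Results}\label{sec-results}

\subsection{Unrestricted Reports}

We begin with the benchmark, in which participation is free.

\begin{theorem}\label{thm-free}
For any feasible quotas, the descending coalitions rule meets these quotas, is neutral, and satisfies non-bossy participation. Its report length is at most $2^m\log_2(n+1)$. Both the mutual majority criterion and proportional veto power are feasible.
\end{theorem}

The idea of the rule is Woodall's, and the proof is short. Once all ballots are in one place, the rule is computable in polynomial time for rational quotas, because at most $n(m-1)$ sets have positive strength.

\subsection{Short Reports}

We now state the main result. It assumes only that one electorate size can be reported with less than one bit per voter.

\begin{theorem}\label{thm-main}
Let $F$ be neutral, satisfy non-bossy participation, and have some quota below one. Suppose that $c_F(n)<n$ for some $n\ge1$. Fix $r\ge2$ parties of size $h\ge\lceil\log_2n\rceil+2$.

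Then there is a generalized scoring rule on the $r$ parties, with a monotonic first score vector, such that at every party profile the party members selected by $F$ are exactly the members of the winning parties.
\end{theorem}

The proof has three steps. First, participation yields a social ranking of all candidates, in which the comparison of $a$ with $b$ ignores the voters who tie them. Second, suppose that some candidate is tied with $a$ throughout one electorate and with $b$ throughout another. By transitivity, the two electorates then reinforce each other in the comparison of $a$ with $b$. Party profiles contain no such intermediate candidate, and this is how the descending coalitions rule escapes being a scoring rule. The third step uses short reports to supply one. By the pigeonhole principle, each party ballot can be traded for a combination of ballots in which some party members have changed sides.

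Theorem~\ref{thm-main} turns the quotas of scoring rules \citep[Theorem~10]{KN20} into a general bound.

\begin{theorem}\label{thm-quota}
Under the assumptions of Theorem~\ref{thm-main}, there are monotonic scores $s_1,\dots,s_r$ with the following property. For each $k<r$, if $F$ satisfies the $(q,kh,m)$-majority criterion with $q<1$, then
\begin{equation}\label{eq-quota}
q\left(\frac{s_1+\dots+s_k}{k}-s_{k+1}\right)\ \ge\ (1-q)\left(s_1-\frac{s_{r-k+1}+\dots+s_r}{k}\right).
\end{equation}
\end{theorem}

For example, suppose that a simple majority suffices to elect from a set of $h$ candidates. Then \eqref{eq-quota} with $k=1$ gives $s_2=s_r$. For sets of $kh$ candidates it then gives $q\ge k/(k+1)$, which is the quota of the plurality rule for $k$ candidates.

\subsection{Optimal Majority Power}

It is convenient to express a quota through the ratio $q/(1-q)$, the number of voters that a majority needs for each opponent.

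\begin{theorem}\label{theorem-placeholder}\label{thm-optimal}
1) Let $F$ be neutral, satisfy non-bossy participation, and have quota $q<1$. If $c_F(n)<n$, then
\[
\frac{q}{1-q}\ \ge\ \ln\frac{m}{2\lceil\log_2n\rceil+4}.
\]
For a summable family of such rules, $q/(1-q)\ge\ln m-\ln\ln m-O(1)$.

2) The logarithmic rule is neutral and summable, satisfies non-bossy participation, and has the quota given by $q/(1-q)=H_{m-1}\le\ln m+1$.
\end{theorem}

So the optimal ratio is $(1+o(1))\ln m$. Asymptotically, no polynomial amount of additional information improves on the $m$ totals of a single scoring rule. By comparison, on strict ballots the plurality rule needs the ratio $m-1$, and so does the Borda rule \citep{KN20}.

Read in the other direction, the bounds show how much information majority power and veto power require.

\begin{theorem}\label{thm-exp}
Let $F$ be neutral and satisfy non-bossy participation.

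1) If $F$ has quota $q<1$, then $c_F(n)\ge n$ for every $n\le2^{\gamma m-3}$, where $\gamma=\frac12e^{-q/(1-q)}$.

2) If $m\ge9$ and $F$ satisfies the mutual majority criterion or gives proportional veto power, then $c_F(n)\ge n$ for every $n\le2^{\lfloor m/3\rfloor-2}$.

Moreover, $c_F(n)$ is nondecreasing in $n$.
\end{theorem}

Thus the $2^m$ counts of the descending coalitions rule are necessary, up to a constant factor in the exponent.

\subsection{Candidate Nomination}

The restriction to party profiles disappears under a mild condition on nominations. A family of rules is \textbf{independent of copies} if, whenever two candidates are tied on every ballot, deleting one of them does not change which of the remaining candidates win.

\begin{theorem}\label{thm-copies}
Let a summable family of rules be independent of copies. Suppose that each rule in it is neutral, satisfies non-bossy participation, and has some quota below one. Then each rule in the family is a generalized scoring rule on all profiles of strict rankings.
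\end{theorem}

These assumptions are compatible. They hold for the version of the Borda rule that gives $-j$ points to every candidate in the $j$th indifference class of a ballot.

\section{Concluding Remarks}\label{sec-conclusion}

For anonymous and neutral rules on ballots with ties, any two of the mutual majority criterion, non-bossy participation and summability can be had together. Insisting on the last two pushes the quota to one, at the rate $1/\ln m$.

\medskip

\textbf{Minority protection.} Whether proportional veto power is practical depends on how the ballots are counted. \citet{IK20} and \citet{KK23} give polynomial-time rules that select from the proportional veto core, which is a stronger requirement than the quotas studied here. Theorem~\ref{thm-free} shows that the quotas can be combined with participation if the count is central. Theorem~\ref{thm-exp} shows that no neutral rule combines them with non-bossy participation and short precinct reports.

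\medskip

\textbf{Limitations.} The lower bounds use ties on ballots and the non-bossiness clause. We do not know whether they hold for rules defined only on strict rankings under Moulin's original axiom, or for rules that are not neutral. The bounds also matter only for large fields of candidates. With five candidates, a count for every set is easy to report.

\medskip

\textbf{Intermediate report lengths.} For a fixed quota $q$, our lower and upper bounds on the report length are both exponential in $m$. Only the exponent in the lower bound shrinks as $q$ approaches one. Finding the exact dependence on $q$ is an open question.

\bigskip

\noindent{\bf Appendix}\nopagebreak

\medskip

\noindent\textbf{Proof of Theorem~\ref{thm-free}}.\nopagebreak

The rule is neutral. It depends only on fewer than $2^m$ counts $n_B$, which add up across precincts. This gives the bound on the report length.

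Call $B$ \emph{entitled} if $n_B>q_{|B|}n$, that is, if its strength exceeds $n$. By feasibility, some candidate belongs to all entitled sets. Every entry in the list of this candidate is at most $n$. A candidate outside some entitled set has an entry above $n$ and therefore loses. Hence the rule meets the quotas.

When the lists of $a$ and $b$ are compared, the sets that omit both candidates cancel. What remains in the list of $a$ are the sets that contain $b$ but not $a$, and vice versa. A ballot with $a\succsim_\beta b$ supports no set that contains $b$ but not $a$. Adding it leaves the remaining list of $a$ unchanged and weakly increases that of $b$. So if $a$ was weakly ahead of $b$, it stays weakly ahead, and if it was strictly ahead, it stays strictly ahead. This gives non-bossy participation.

For feasibility, suppose that the entitled sets have no common member, and take a minimal family of them with an empty intersection. It contains at least two sets, and no two of them are nested. The sets supported by one ballot are nested, so no voter supports two sets of the family. Their quotas therefore sum to less than one. This is impossible if all quotas equal $1/2$. It is also impossible if $q_k=(m-k)/m$, because the complements of the sets cover $A$. In both cases, the rule that selects the common members of the entitled sets meets the quotas. \qed

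\medskip

\noindent\textbf{Proof of Theorem~\ref{thm-main}}.\nopagebreak

Throughout, $F$ satisfies the assumptions of the theorem. For a nonempty $B\subseteq A$, let $[B]$ be the ballot that ties the members of $B$ in first place and all other candidates below them. In particular, $[A]$ is the blank ballot.

If $F(P)\cap B\neq\emptyset$, then
\begin{equation}\label{eq-bloc}
F(P)\cap B\ \subseteq\ F(P+[B])\ \subseteq\ F(P).
\end{equation}
Indeed, take any $a\in F(P)\cap B$ and any $b\in F(P+[B])$. Since $a\succsim_{[B]}b$, participation gives $a\in F(P+[B])$ and $b\in F(P)$. In particular, adding $[B]$ changes nothing if $F(P)\subseteq B$, and a blank ballot never changes anything.

The first lemma constructs a social ranking. Its last step is the standard argument of \citet{Arrow59}.

\begin{lemma}\label{lem-order}
For each profile $P$ there is a weak order $\trianglerighteq_P$ on $A$ whose maximal elements form $F(P)$. Write $\Delta(P;a,b)=1$, $0$ or $-1$ according as $a$ is above, tied with, or below $b$ in this order. The orders can be chosen so that:

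(i) if $a\succsim_\beta b$, then $\Delta(P+\beta;a,b)\ge\Delta(P;a,b)$;

(ii) $\Delta(\sigma P;\sigma(a),\sigma(b))=\Delta(P;a,b)$ for each permutation $\sigma$;

(iii) if $P\equiv Q$, then $\Delta(X+P;a,b)=\Delta(X+Q;a,b)$ for each profile $X$.
\end{lemma}

\begin{proof}
Since $F$ has a quota below one, $F(P+t[B])\subseteq B$ for large $t$. By \eqref{eq-bloc}, this set is eventually constant in $t$. Denote its final value by $C_P(B)$. Then $C_P(A)=F(P)$. Repeated use of \eqref{eq-bloc} also gives
\begin{equation}\label{eq-restrict}
C_P(B)=F(P)\cap B\quad\text{whenever }F(P)\cap B\ne\emptyset.
\end{equation}

Let $B'\subseteq B$ and $C_P(B)\cap B'\neq\emptyset$. Fix $t$ with $F(P+t[B])=C_P(B)$. By \eqref{eq-restrict} applied to $P+t[B]$, for large $t'$ we have
\[
F(P+t[B]+t'[B'])=C_P(B)\cap B'.
\]
For large $t'$ we also have $F(P+t'[B'])=C_P(B')\subseteq B$, and adding copies of $[B]$ does not change this set. Hence
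\begin{equation}\label{eq-arrow}
C_P(B')=C_P(B)\cap B'.
\end{equation}

Define $a\trianglerighteq_Pb$ by $a\in C_P(\{a,b\})$. This relation is complete. By \eqref{eq-arrow}, the members of $C_P(B)$ are tied with one another and are strictly above the other members of $B$. Suppose that $a\trianglerighteq_Pb\trianglerighteq_Pc$, and let $B=\{a,b,c\}$. If $C_P(B)$ contains $c$, it contains $b$, and if it contains $b$, it contains $a$. Being nonempty, it contains $a$, so $a\trianglerighteq_Pc$. Thus $\trianglerighteq_P$ is a weak order, and its maximal elements form $C_P(A)=F(P)$.

For (i), let $P'=P+t[\{a,b\}]$, with $t$ so large that $F(P')=C_P(\{a,b\})$ and $F(P'+\beta)=C_{P+\beta}(\{a,b\})$. If (i) fails, then $a\in F(P')$ and $b\in F(P'+\beta)$, and either $b\notin F(P')$ or $a\notin F(P'+\beta)$. This contradicts participation. Statements (ii) and (iii) follow directly from the definition of $C_P$.
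\end{proof}

We will use two consequences repeatedly.

\emph{Deletion.} A ballot that ties $a$ and $b$ can be deleted without changing $\Delta(\,\cdot\,;a,b)$. To see this, apply (i) to both $(a,b)$ and $(b,a)$.

\emph{Symmetry.} If a permutation exchanges $a$ and $b$ and leaves $P$ unchanged, then $\Delta(P;a,b)=0$ by (ii). This applies in particular when every ballot of $P$ ties $a$ and $b$.

From now on, fix two distinct candidates $a$ and $b$, and write $\Delta(P)=\Delta(P;a,b)$. The next lemma is the usual way of exploiting independence of indifferent individuals, as in the theory of separable orderings \citep{Debreu60,dAG77}.

\begin{lemma}\label{lem-hybrid}
Let a candidate $c$ be tied with $a$ on every ballot of $X$ and with $b$ on every ballot of $Y$. If $\Delta(X)$ and $\Delta(Y)$ do not have opposite signs, then $\Delta(X+Y)$ is the sign of $\Delta(X)+\Delta(Y)$. In particular, $\Delta(Y)=0$ implies $\Delta(X+Y)=\Delta(X)$.
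\end{lemma}

\begin{proof}
By deletion, $\Delta(X+Y;a,c)=\Delta(Y;a,c)$. By symmetry, $c$ and $b$ are tied in $\trianglerighteq_Y$, so this equals $\Delta(Y)$. In the same way, $\Delta(X+Y;c,b)=\Delta(X;c,b)=\Delta(X)$. The claim follows from the transitivity of $\trianglerighteq_{X+Y}$.
\end{proof}

Put $\kappa=\lceil\log_2n\rceil$, where $c_F(n)<n$. Let $a,b,c_1,\dots,c_\kappa,d_1,\dots,d_\kappa$ be distinct candidates. Call a ballot \emph{regular} if it ties $c_i$ with $a$ and ties $d_i$ with $b$, for each $i=1,\dots,\kappa$. A profile is regular if all its ballots are. A \emph{mirror} is a permutation $\pi$ of $A$ such that $\pi^2$ is the identity, $\pi$ exchanges $a$ with $b$, and $\pi$ exchanges $c_i$ with $d_i$ for each $i=1,\dots,\kappa$. A mirror maps regular ballots to regular ballots.

The next lemma is the only place where short reports are used.

\begin{lemma}\label{lem-mirror}
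If $X$ and $Y$ are regular profiles and $\pi$ is a mirror, then $\Delta(X+Y+\pi Y)=\Delta(X)$.
\end{lemma}

\begin{proof}
By induction on the number of ballots in $Y$, it suffices to treat a single regular ballot $\beta$. For $\omega\subseteq\{1,\dots,\kappa\}$, let $\sigma_\omega$ be the permutation that exchanges $c_i$ with $d_i$ for each $i\in\omega$ and fixes all other candidates. Put $\beta_\omega=\sigma_\omega\beta$. Call a profile \emph{mixed} if it consists of ballots $\beta_\omega$ with $\omega\ne\emptyset$. The empty profile counts as mixed.

\emph{Step 1. There are mixed profiles $R$ and $R'$ with $\beta+R\equiv R'$.}

Since $2^\kappa\ge n$, we can fix a collection $W$ of $n$ different sets $\omega$. For each $U\subseteq W$, form a profile of $n$ voters from the ballots $\beta_\omega$ with $\omega\in U$ and from $n-|U|$ blank ballots. There are $2^n$ subcollections $U$ and fewer than $2^n$ equivalence classes. So two different subcollections $U$ and $U'$ give equivalent profiles. Blank ballots have no effect, and therefore
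\[
\sum_{\omega\in U}\beta_\omega\ \equiv\ \sum_{\omega\in U'}\beta_\omega.
\]
We may assume that some $\omega_0$ lies in $U\setminus U'$. By neutrality, the equivalence is preserved when $\sigma_{\omega_0}$ is applied to both sides. This replaces each index $\omega$ by its symmetric difference with $\omega_0$. The empty index now occurs exactly once on the left and does not occur on the right, as required.

\emph{Step 2. If $Z$ is regular and $R$ is mixed, then $\Delta(Z+R+\pi R)=\Delta(Z)$.}

Split $R$ into $R_1+\dots+R_\kappa$, where $R_i$ consists of the ballots $\beta_\omega$ with $\min\omega=i$. Put $N_i=R_i+\pi R_i$. Since $\pi N_i=N_i$, symmetry gives $\Delta(N_i)=0$.

Each ballot of $R_i$ has the following ties:
\begin{itemize}
\item $c_j$ with $a$, and $d_j$ with $b$, for each $j<i$;
\item $c_i$ with $b$, and $d_i$ with $a$.
\end{itemize}
The mirror maps this list of ties to itself, so the ballots of $\pi R_i$ have the same ties. Consequently, $c_i$ is tied with $b$ throughout $N_i$, and it is tied with $a$ throughout $Z+N_\kappa+\dots+N_{i+1}$. By Lemma~\ref{lem-hybrid}, adding $N_i$ to the latter profile does not change $\Delta$. Adding $N_\kappa,N_{\kappa-1},\dots,N_1$ in this order proves Step~2.

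\emph{Step 3.} Take $R$ and $R'$ from Step~1. By neutrality, $\pi\beta+\pi R\equiv\pi R'$. Hence
\begin{align*}
\Delta(X+\beta+\pi\beta)&=\Delta(X+\beta+\pi\beta+R+\pi R)\\
&=\Delta(X+R'+\pi R')\\
&=\Delta(X).
\end{align*}
The first equality is Step~2 with $Z=X+\beta+\pi\beta$. The second uses Lemma~\ref{lem-order}(iii) twice. The third is Step~2 with $Z=X$ and with $R'$ in place of $R$.
\end{proof}

We can now derive reinforcement.

\begin{lemma}\label{lem-reinforce}
Let $a$ and $b$ belong to different parties, and let $P$ and $Q$ be party profiles. If $\Delta(P)$ and $\Delta(Q)$ do not have opposite signs, then $\Delta(P+Q)$ is the sign of $\Delta(P)+\Delta(Q)$.
\end{lemma}

\begin{proof}
Since $h\ge\kappa+2$, we can choose distinct further members $c_0,c_1,\dots,c_\kappa$ of the party of $a$ and $d_0,d_1,\dots,d_\kappa$ of the party of $b$. Regularity and mirrors refer, as before, to the indices $1,\dots,\kappa$ only. Let $\pi$ be the mirror that fixes every candidate other than $a$, $b$ and the $c_i,d_i$ with $i\ge1$. Let $\tau$ be the transposition of $c_0$ and $d_0$. Then $\pi\tau$ is also a mirror, and the profiles $P$, $Q$ and $\tau Q$ are regular.

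Consider the profile
\[
S=(P+Q)+\tau Q+\pi(\tau Q)=(P+\tau Q)+Q+(\pi\tau)Q.
\]
Lemma~\ref{lem-mirror} applied to the first expression gives $\Delta(S)=\Delta(P+Q)$. Applied to the second, with the mirror $\pi\tau$, it gives $\Delta(S)=\Delta(P+\tau Q)$.

Now $c_0$ is tied with $a$ throughout $P$ and with $b$ throughout $\tau Q$. Moreover, $\Delta(\tau Q)=\Delta(Q)$ by Lemma~\ref{lem-order}(ii). The claim follows from Lemma~\ref{lem-hybrid} applied to $P+\tau Q$.
\end{proof}

It remains to identify the rule. At a party profile $P$, the members of each party are tied in $\trianglerighteq_P$ by symmetry. The empty profile ties all candidates, so by Lemma~\ref{lem-order}(i) every party member is at least as high in $\trianglerighteq_P$ as every candidate without a party. Let $G(P)$ be the nonempty set of the highest parties in $\trianglerighteq_P$. Then the party members in $F(P)$ are exactly the members of the parties in $G(P)$.

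The rule $G$ on the $r$ parties is anonymous. It is neutral, because every permutation of the parties is induced by a permutation of the candidates. By Lemma~\ref{lem-reinforce}, it satisfies reinforcement:
\[
G(P+Q)=G(P)\cap G(Q)\quad\text{whenever }G(P)\cap G(Q)\ne\emptyset.
\]
We use the following theorem of \citet[Theorem~1]{Young75}: \emph{a rule that selects a nonempty set of alternatives at every finite profile of strict rankings, and that is anonymous and neutral and satisfies reinforcement, is a generalized scoring rule.} Thus $G$ is a generalized scoring rule. Constant score vectors can be dropped from its sequence. Some vector remains, because a party that all voters rank first is the only winner. Let $s$ be the first remaining vector.

Finally, we show that $s$ is monotonic. Suppose that $s_j<s_{j+1}$ for some $j$. Let $p$ be a position with the largest score, and let $\bar s<s_p$ be the average score of the other $r-1$ positions. Take two parties $K$ and $L$. Let $P$ consist of all rankings with $K$ in position $p$ and all rankings with $L$ in position $p$. Then $K$ and $L$ each receive $(r-1)!\,(s_p+\bar s)$ points, and every other party receives $(r-1)!\,2\bar s$. By neutrality, $G(tP)=\{K,L\}$ for each $t\ge1$.

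Add one ballot with $K$ in position $j$ and $L$ in position $j+1$. For large $t$, party $L$ now has the strictly highest score and is the only winner. But the new ballot ranks $K$ above $L$, which contradicts Lemma~\ref{lem-order}(i). Hence $s_1\ge\dots\ge s_r$, and $s_1>s_r$ because $s$ is not constant. \qed

\medskip

\noindent\textbf{Proof of Theorem~\ref{thm-quota}}.\nopagebreak

Let $s$ be the first score vector in Theorem~\ref{thm-main}. We use the worst-case profile of \citet{KN20}, with parties in place of candidates. Fix $k$ parties and one further party $L$, and take a rational number $p\in(q,1)$.

A share $p$ of the voters ranks the $k$ parties on top, followed by $L$. The other voters rank $L$ first and the $k$ parties in the last $k$ party positions. Within each group, the $k$ cyclic orders of these parties are used equally often. Per voter, each of the $k$ parties receives
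\[
p\,\frac{s_1+\dots+s_k}{k}+(1-p)\,\frac{s_{r-k+1}+\dots+s_r}{k}
\]
points, and $L$ receives $ps_{k+1}+(1-p)s_1$ points.

The $kh$ members of the $k$ parties are supported by a share of voters above $q$, so all winners are among them. Hence the first expression is at least the second. Letting $p$ decrease to $q$ gives \eqref{eq-quota}. \qed

\medskip

\noindent\textbf{Proof of Theorem~\ref{thm-optimal}}.\nopagebreak

1) Put $\lambda=q/(1-q)$, $h=\lceil\log_2n\rceil+2$ and $r=\lfloor m/h\rfloor$. If $r<2$, then $\ln(m/(2h))<0$ and there is nothing to prove. Otherwise, take the scores from Theorem~\ref{thm-quota}, and put
\[
T_k=\frac{s_1+\dots+s_k}{k},\qquad \ell=\lfloor r/2\rfloor,\qquad D=s_1-s_{\ell+1}.
\]
For $k=1$, inequality \eqref{eq-quota} gives $\lambda(s_1-s_2)\ge s_1-s_r>0$, so $D>0$. For $k\le\ell$, each of the last $k$ scores is at most $s_{\ell+1}$. Thus \eqref{eq-quota} gives $T_k-s_{k+1}\ge D/\lambda$.

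Since $T_1=s_1$ and $T_k-T_{k+1}=(T_k-s_{k+1})/(k+1)$, we obtain
\[
D=\sum_{k=1}^{\ell-1}\frac{T_k-s_{k+1}}{k+1}+(T_\ell-s_{\ell+1})\ \ge\ \frac{D}{\lambda}\,H_\ell.
\]
Therefore
\[
\lambda\ge H_\ell\ge\ln(\ell+1)\ge\ln\frac{r+1}{2}\ge\ln\frac{m}{2h}.
\]

For a summable family there is a constant integer $C$ such that $n=m^C$ satisfies $c_F(n)<n$ for all large $m$. Then $h=O(\log m)$, which gives the second claim.

2) The logarithmic rule is neutral. If $a\succsim_\beta b$, then $\beta$ gives $a$ at least as many points as $b$, and this implies non-bossy participation. The rule depends on $m$ totals, each of which is a multiple of $1/(m!)^2$ between $0$ and $nm$. So it is summable.

For its scores and each $k<m$,
\[
\frac{s_1+\dots+s_k}{k}-s_{k+1}=\frac1k\sum_{j=1}^k\sum_{i=j}^k\frac1i=1.
\]
Let $|B|=k$ and $b\notin B$. On a ballot that supports $B$, the average score in $B$ exceeds the score of $b$ by at least $1$. On any other ballot, it falls short by at most $H_{m-1}$. If the share $p$ of supporters satisfies $p/(1-p)>H_{m-1}$, or if $p=1$, then the average total in $B$ exceeds the total of $b$. Hence $b$ does not win. \qed

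\medskip

\noindent\textbf{Proof of Theorem~\ref{thm-exp}}.\nopagebreak

1) If $n\le2^{\gamma m-3}$, then $2\lceil\log_2n\rceil+4<2\gamma m=me^{-q/(1-q)}$. So $c_F(n)<n$ would contradict Theorem~\ref{thm-optimal}.

2) Put $h=\lfloor m/3\rfloor\ge3$, and suppose that $c_F(n)<n$ for some $n\le2^{h-2}$. In both cases $F$ has a quota below one, so Theorem~\ref{thm-quota} applies with $r=3$. Normalize the scores to $(1,x,0)$, where $0\le x\le1$. Inequality \eqref{eq-quota} with $k=1$ and $k=2$ gives
\[
q_h\ge\frac1{2-x},\qquad q_{2h}\ge\frac{2-x}{3},\qquad\text{and hence}\qquad q_hq_{2h}\ge\frac13.
\]
Under the mutual majority criterion, this product equals $1/4$. Under proportional veto power, since $m\le3h+2$, it equals
\[
\Bigl(1-\frac hm\Bigr)\Bigl(1-\frac{2h}m\Bigr)\le\frac{(2h+2)(h+2)}{(3h+2)^2}<\frac13.
\]
The last inequality is equivalent to $3h^2-6h-8>0$, which holds for $h\ge3$. Both cases give a contradiction.

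Finally, blank ballots have no effect by \eqref{eq-bloc}, whose proof uses only participation. So inequivalent profiles remain inequivalent when a blank ballot is added to each, and $c_F(n+1)\ge c_F(n)$. \qed

\medskip

\noindent\textbf{Proof of Theorem~\ref{thm-copies}}.\nopagebreak

Fix $r\ge2$ candidates, and add $h-1$ copies of each. This gives $r$ parties and $m=rh$ candidates. Put $n=2^{h-2}$. By summability, the report length $c_F(n)$ for these $m$ candidates is bounded by a polynomial in $h$. So it is less than $n$ when $h$ is large, and Theorem~\ref{thm-main} applies.

Each profile of strict rankings of the original candidates corresponds to a party profile. Deleting the copies one at a time shows that an original candidate wins at the former profile if and only if that candidate wins at the latter. Hence the rule on the original candidates is the generalized scoring rule given by Theorem~\ref{thm-main}. \qed

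\end{document}
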